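\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dl}{\,\mathrm{d}\lambda}

\begin{document}
\title{Optimal exponents for the approximation of densities\\ via finite affine mixtures of an unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a density on $\R^n$, $n\ge2$, can be approximated by a mixture of $m$ affine copies of a kernel, when the weights, locations and scale matrices must be chosen without knowing the kernel. The error is the worst case over all kernels that are supported in the unit ball and obey a fixed upper bound. Over a H\"older class of smoothness $s$, we prove that the optimal $\cL_p$ error is (a) $m^{-\min\{s/n,\,1/2,\,1/p\}+o(1)}$ on a ball, for $1\le p<\infty$ and targets that are bounded below on a larger ball; and (b) $m^{-\min\{s/n,\,2/(n+4)\}+o(1)}$ on all of $\R^n$, for $1\le p\le2$ and targets supported in a fixed ball. With scalar, diagonal or lower triangular scale matrices, this worst-case error does not tend to zero. Multiples of orthogonal matrices suffice exactly when $n\ge3$.
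\end{abstract}

\section{Introduction}

Let $\lambda$ be Lebesgue measure on $\R^n$, let $|\cdot|$ be the Euclidean norm, and write $\|\cdot\|_p$ for the norm of $\cL_p=\cL_p(\R^n)$. A probability density function (PDF) is a function $g\ge0$ with $\int g\dl=1$. We identify a pair $\theta=(\mu,S)$, where $\mu\in\R^n$ and $S$ is an invertible matrix, with the affine map $y\mapsto\mu+Sy$, and we set
\[
U_\theta g(x)=|\det S|^{-1}g\left(S^{-1}(x-\mu)\right).
\]
Thus $U_\theta U_{\theta'}=U_{\theta\circ\theta'}$. A \emph{design} of size $m$ is an operator
\[
P=\sum_{i=1}^m c_iU_{\theta_i},\qquad c_i\ge0,\qquad\sum_{i=1}^mc_i=1 .
\]
We call $\theta_i=(\mu_i,S_i)$ its atoms and $S_i$ its scale matrices. If the \emph{kernel} $g$ is a PDF, then $Pg$ is an $m$-component affine mixture of $g$. The design is \emph{scalar} if every $S_i$ is a positive multiple of the identity $I$, in which case $Pg$ is a location-scale mixture. Our starting point is the following theorem.

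\begin{thm}[{\citealp[Theorem 2]{NCNM}}]\label{thm:old}
Let $f$ and $g$ be PDFs.
\begin{itemize}
\item[(a)] If $f$ and $g$ are continuous, then for each compact set there are scalar designs $P_m$ with $P_mg\to f$ uniformly on that set.
\item[(b)] If $1\le p<\infty$, $f\in\cL_p$ and $g\in\cL_\infty$, then there are scalar designs $P_m$ with $\|P_mg-f\|_p\to0$.
\end{itemize}
\end{thm}

Part (a) is proved with Riemann sums. Part (b) allows kernels with no regularity at all, and there the design comes from the Hahn--Banach theorem and may depend on every detail of $g$. We ask how far (b) can be improved in this respect. Can one design serve all bounded kernels at once, and how many components does this take?

Two earlier results are closest to this question. \citet{NNWG} quantify Theorem \ref{thm:old}(b). For targets of Sobolev smoothness $s\le1$ and kernels in $\cL_2$ with a moment of order $s$, they obtain the $\cL_2$ rate $m^{-s/(2s+n)}$, using scalar designs that depend on the kernel. \citet{BL} average lattice sums over many scales, with coefficients that do not depend on the kernel. They prove $\cL_p$ convergence for each kernel whose periodization is locally in $\cL_p$, without a rate that is uniform in the kernel.

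We determine the best exponent that a single design can achieve uniformly over bounded kernels supported in a ball, in two settings. On a compact set, for targets that are bounded below, the exponent $s/n$ of classical approximation theory survives until it reaches $\min\{1/2,1/p\}$. On the whole space, for compactly supported targets and $p\le2$, it survives until it reaches $2/(n+4)$. For $p=2$ and $s\le1$, both exponents exceed $s/(2s+n)$, although our classes of targets and kernels are smaller than those of \citet{NNWG} and our scales are matrices. We also show that matrices cannot be avoided.

The upper bounds rest on a spectral gap at high frequencies. Expansion properties of affine actions on $\R^n$ go back to the solution of the Banach--Ruziewicz problem by \citet{Mar}; see also \citet{GMP}. Gaps restricted to high frequencies appear in \citet{BY}, \citet{LV} and \citet{BISG}. We need a nearly optimal relation between the gap and the number of affine maps. We obtain it from an elementary arithmetic construction, followed by a simplified form of the amplification method of \citet{BT} and \citet{TS}, which was extended to operators by \citet{JMRW}.

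Section \ref{sec:main} states the results. Section \ref{sec:prelim} constructs the designs and prepares the lower bounds, and Section \ref{sec:proofs} completes the proofs. The standard facts that we use are collected in Appendix \ref{sec:app}.

\section{Main results}\label{sec:main}

Let $\B_r$ be the closed ball of radius $r$ about the origin, let $\K=\B_1$, and let $g_0=\one_\K/\lambda(\K)$. Fix $M\ge2$ and define the class of kernels
\[
\cG=\left\{g:\ g\text{ is a PDF and }g\le Mg_0\right\}.
\]
For $s>0$, put $k=\lceil s\rceil-1$. The H\"older norm $\|f\|_{\mathcal C^s}$ is the sum of the suprema on $\R^n$ of the absolute values of the derivatives of $f$ of order at most $k$, and of the $(s-k)$-H\"older seminorms of the derivatives of order $k$. For $B,b>0$, define the classes of targets
\begin{align*}
\cF_+^s&=\left\{f:\ f\text{ is a PDF},\ \|f\|_{\mathcal C^s}\le B,\ f\ge b\text{ on }\B_3\right\},\\
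\cF_0^s&=\left\{f:\ f\text{ is a PDF},\ \|f\|_{\mathcal C^s}\le B,\ f=0\text{ outside }\K\right\}.
\end{align*}
We take $B$ large enough and $b$ small enough that each class has a member for which its defining inequalities are strict. The quantity of interest is
\[
\cE_{m,p}(\cF,\X)=\sup_{f\in\cF}\ \inf_{P}\ \sup_{g\in\cG}\ \|Pg-f\|_{\cL_p(\X)},
\]
where $P$ ranges over designs of size at most $m$. The design is chosen after the target and before the kernel.

\begin{thm}\label{thm:main}
Let $n\ge2$, $s>0$ and $\kappa>0$. There are constants $c,C>0$, independent of $m$, such that
\[
c\max\left\{(m\log m)^{-s/n},\,m^{-\beta}\right\}\le\cE_{m,p}(\cF,\X)\le C\max\left\{m^{-s/n},\,m^{-\beta+\kappa}\right\}
\]
for all $m\ge2$, in each of the following cases.
\begin{itemize}
\item[(a)] $\cF=\cF_+^s$, $\X=\K$, $1\le p<\infty$ and $\beta=\min\{1/2,1/p\}$.
\item[(b)] $\cF=\cF_0^s$, $\X=\R^n$, $1\le p\le2$ and $\beta=2/(n+4)$.
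\end{itemize}
In both cases, the lower bound $cm^{-\beta}$ holds for every individual $f\in\cF$.
\end{thm}

Hence $\cE_{m,p}=m^{-\min\{s/n,\beta\}+o(1)}$. We do not determine the $m^{o(1)}$ factor. For $p>2$ in the setting of (b), the lower bound remains valid and our proof gives the upper bound with $\beta=2/(n+2p)$. This identifies the exponent for such $p$ only when $s/n\le2/(n+2p)$.

If no rate is required, then the construction gives a version of Theorem \ref{thm:old}(b) in which the design is independent of the kernel, with no condition on support or smoothness.

\begin{thm}\label{thm:all}
Let $n\ge2$ and let $f$ be a PDF. There are designs $P_m$ of size at most $m$, depending only on $f$, such that $\|P_mg-f\|_p\to0$ whenever $1\le p<\infty$, $f\in\cL_p$, and $g$ is a PDF in $\cL_p$.
\end{thm}

The last result concerns the scale matrices that are needed.

\begin{thm}\label{thm:groups}
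The following statements hold.
\begin{itemize}
\item[(a)] If $n\ge3$, then Theorems \ref{thm:main} and \ref{thm:all} remain true when all scale matrices are required to be multiples of orthogonal matrices.
\item[(b)] Let $n\ge1$. If the scale matrices of a design $P$ lie in a solvable subgroup of $\mathrm{GL}_n(\R)$, then for every PDF $f$,
\[
\sup_{g\in\cG}\|Pg-f\|_{\cL_1(\K)}\ge\left(1-\frac1M\right)\int_\K f\dl .
\]
\end{itemize}
\end{thm}

Part (b) covers scalar, diagonal and lower triangular scales in every dimension. It also covers multiples of orthogonal matrices when $n=2$, and all designs when $n=1$. The restrictions on $n$ in Theorem \ref{thm:main}, and in its orthogonal version, are therefore necessary.

\section{Technical preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ unless stated otherwise. Constants $c,C>0$ may change from line to line. They may depend on $n,p,s,B,b,M$ and on parameters that have been fixed, such as $r$ and $\kappa$, but never on $f$, $g$ or $m$. Convolution is denoted by $\star$, and a subscript denoting a scale means dilation: $\psi_\sigma=\sigma^{-n}\psi(\cdot/\sigma)$. With $\hat g(\xi)=\int e^{-2\pi\mathrm ix\cdot\xi}g(x)\dl(x)$, we have
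\[
\widehat{U_\theta g}(\xi)=e^{-2\pi\mathrm i\mu\cdot\xi}\,\hat g(S^\top\xi).
\]
Let $H_\Lambda$ be the orthogonal projection of $\cL_2$ that retains the frequencies $|\xi|>\Lambda$. Our first aim is to find small designs that nearly remove the high frequencies of every kernel. We begin on the integer lattice.

\begin{lem}\label{lem:integer}
There is a constant $C$, depending only on $n$, with the following property. For every $\delta\in(0,1/2]$, there are positive integers $L,q\le\delta^{-C}$ and integer matrices $A_1,\dots,A_L$, such that the singular values of each $A_i/q$ lie in $[1,2]$ and
\begin{equation}\label{eq:integer}
\sum_{k\in\Z^n\setminus\{0\}}\Big|\frac1L\sum_{i=1}^La(A_ik)\Big|^2\le\delta^2\sum_{k\in\Z^n\setminus\{0\}}|a(k)|^2
\end{equation}
for all square summable $a$. If $n\ge3$, then the matrices $A_i/q$ can be taken to be orthogonal.
\end{lem}

\begin{proof}
We use the following counting argument. Let $k\mapsto A_ik$, $1\le i\le L$, be injective maps of a countable set into itself. Suppose that the pairs $(k,i)$ are coloured red and blue, so that each $k$ belongs to at most $d$ red pairs and the map $(k,i)\mapsto A_ik$ is injective on the blue pairs. By the Cauchy--Schwarz inequality,
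\[
\sum_k\Big|\sum_{i:\,(k,i)\text{ red}}a(A_ik)\Big|^2\le dL\|a\|_{\ell_2}^2,\qquad
\sum_k\Big|\sum_{i:\,(k,i)\text{ blue}}a(A_ik)\Big|^2\le L\|a\|_{\ell_2}^2 .
\]
Hence the operator $a\mapsto L^{-1}\sum_ia(A_i\,\cdot)$ has norm at most $(1+\sqrt d)/\sqrt L$.

Choose a prime $L$ with $4n\delta^{-2}\le L\le C\delta^{-2}$, and set
\[
q=nL^{2n},\qquad v_i=(1,i,\dots,i^{n-1})^\top,\qquad A_i=qI+v_iv_i^\top .
\]
Since $|v_i|^2\le q$, the symmetric matrix $A_i/q$ has its eigenvalues in $[1,2]$. Write $k\ne0$ as $k=L^ek'$, where $k'\in\Z^n$ is nonzero modulo $L$. Colour $(k,i)$ red if $v_i\cdot k'\equiv0\pmod L$, and blue otherwise. As a function of $i$, the product $v_i\cdot k'$ is a nonzero polynomial of degree at most $n-1$ over the field $\Z/L\Z$. Thus we may take $d=n-1$. For a blue pair,
\[
A_ik'\equiv(v_i\cdot k')\,v_i\not\equiv0\pmod L .
\]
Therefore $A_ik$ determines $e$ and $A_ik'$. The ratio, modulo $L$, of the second coordinate of $A_ik'$ to the first then determines $i$, and hence $k$. The counting argument gives \eqref{eq:integer}.

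We turn to orthogonal matrices. By Lemma \ref{lem:groups}(i), for every $L\ge2$ there are rotations $O_1,\dots,O_L$ of $\R^3$ that freely generate a free group and whose entries are rational with a common denominator at most $L^C$. Consider the graph on $\Q^3\setminus\{0\}$ with an edge $(k,i)$ joining $k$ to $O_ik$, for each $k$ and $i$. The fundamental group of the component of $k$ is the stabilizer of $k$ in the free group. Rotations about a common axis commute, so this stabilizer is trivial or cyclic. Each component therefore has at most one cycle, where loops and double edges count as cycles.

Orient this cycle cyclically and orient all other edges away from it. If there is no cycle, orient all edges away from a root. Every vertex is then the head of at most one edge. Colour $(k,i)$ red if its head is $k$, and blue otherwise. The counting argument applies with $d=1$ and bounds the averaging operator on $\ell_2(\Q^3\setminus\{0\})$ by $2/\sqrt L$.

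For $3\le j\le n$, let $\Pi_j$ be the averaging operator on $\ell_2(\Q^n)$ in which the $O_i$ act on the coordinates $1,2,j$. It is within $2/\sqrt L$ of multiplication by $\one_{\{k_1=k_2=k_j=0\}}$. Thus $\Pi_3\cdots\Pi_n$ is within $2n/\sqrt L$ of multiplication by $\one_{\{k=0\}}$. This product is an average over $L^{n-2}$ rotations, which we write as $A_i/q$ with $q\le L^C$. Take $L=\lceil4n^2\delta^{-2}\rceil$ and apply the product to $k\mapsto a(qk)$, where $a$ is extended by zero outside $\Z^n\setminus\{0\}$. This gives \eqref{eq:integer}, with $L^{n-2}$ matrices.
\end{proof}

\begin{lem}\label{lem:gap}
For every $\delta\in(0,1/2]$, there are $\Lambda>0$ and a design $T$ with equal weights and size at most $\delta^{-C}$, where $C$ depends only on $n$, such that
\[
\|H_\Lambda Tg\|_2\le\delta\|g\|_2\qquad\text{for all }g\in\cL_2 .
\]
Each atom $(\mu,S)$ of $T$ has $|\mu|\le\sqrt n$, and the singular values of $S$ lie in $[1,2]$.
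\end{lem}

\begin{proof}
Take $L,q,A_i$ from Lemma \ref{lem:integer} and let $N=\lceil5\sqrt n\,q/\delta\rceil$. Let $T$ have the atoms $(l/N,A_i^\top/q)$, for $l\in\{0,\dots,N-1\}^n$ and $1\le i\le L$. Then
\[
\widehat{Tg}(\xi)=\Delta(\xi)\,\frac1L\sum_{i=1}^L\hat g(A_i\xi/q),\qquad
|\Delta(\xi)|\le\prod_{j=1}^n\min\Big\{1,\frac1{2\operatorname{dist}(\xi_j,N\Z)}\Big\},
\]
where $\Delta(\xi)=N^{-n}\sum_le^{-2\pi\mathrm il\cdot\xi/N}$. Outside the cubes $\mathbb D_k=Nk+[-1/\delta,1/\delta]^n$, $k\in\Z^n$, we have $|\Delta|\le\delta$. Since $|\det(A_i/q)|\ge1$, the $\cL_2$ norm of $\widehat{Tg}$ outside these cubes is at most $\delta\|g\|_2$.

Let $a(k)$ be the $\cL_2$ norm of $\hat g$ on the ball of radius $2\sqrt n/\delta$ about $Nk/q$. These balls are disjoint, so $\sum_ka(k)^2\le\|g\|_2^2$. The matrix $A_i/q$ maps $\mathbb D_k$ into the ball indexed by $A_ik$. Hence
\[
\|\widehat{Tg}\|_{\cL_2(\mathbb D_k)}\le\frac1L\sum_{i=1}^La(A_ik).
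\]
By \eqref{eq:integer}, the norm of $\widehat{Tg}$ on $\bigcup_{k\ne0}\mathbb D_k$ is at most $\delta\|g\|_2$. With $\Lambda=\sqrt n/\delta$ we have $\mathbb D_0\subset\B_\Lambda$, and so $\|H_\Lambda Tg\|_2\le2\delta\|g\|_2$. It remains to replace $\delta$ by $\delta/2$.
\end{proof}

The exponent $C$ in Lemma \ref{lem:gap} is far too large for Theorem \ref{thm:main}. The next lemma brings it arbitrarily close to $2$, by keeping only a sparse family of products of the atoms of $T$. This is the step that adapts the method of \citet{BT}, \citet{TS} and \citet{JMRW}.

\begin{lem}\label{lem:amplify}
Fix an integer $r\ge4$. For every $t\in(0,1]$, there is a design $W$ of size at most $Ct^{-2r-1}$ such that, for all $g\in\cG$, the PDF $\psi=Wg$ is even, vanishes outside $\K$, and satisfies
\[
\|\psi\|_\infty\le C/t,\qquad\|H_{C/t}\psi\|_2\le Ct^{r-3}.
\]
\end{lem}

\begin{proof}
Let $\eta\in(0,1/2]$ be small, depending only on $n$ and $r$. Apply Lemma \ref{lem:gap} with $\delta=\eta^r$, and index the atoms so that $T=D^{-1}\sum_{z\in\Z/D\Z}U_z$. Put $F_z=H_\Lambda U_z$. All singular values are at least $1$, so $F_z$ is a contraction of $\cL_2$ and $H_\Lambda U_z=H_\Lambda U_zH_\Lambda$. Consequently,
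\begin{equation}\label{eq:words}
F_{z_1}\cdots F_{z_l}=H_\Lambda U_{z_1}\cdots U_{z_l}.
\end{equation}

Let $\Omega=(\Z/D\Z)^r$. By Lemma \ref{lem:prob}(i), there is a multiset $\Gamma$ of $d\le5\eta^{-2}\log(4D^r)$ elements of $\Omega$, over which every nontrivial character has an average of modulus at most $\eta$. Since $D\le\eta^{-Cr}$, we can fix $\eta$ so small that
\begin{equation}\label{eq:eta}
d^r\le\eta^{-2r-1},\qquad(r+1)^2\le\eta^{-1},\qquad2^{rn}\le\eta^{-1}.
\end{equation}

Give $\Omega$ the uniform probability measure, and consider the Hilbert space of functions $v:\Omega\to\cL_2$. Let $\sE$ be the projection onto the constant functions, and define the contractions
\[
\sY v(y)=\frac1d\sum_{\gamma\in\Gamma}v(y+\gamma),\qquad\Pi_iv(y)=F_{y_i}v(y),\qquad\sG=\Pi_1\sY\Pi_2\sY\cdots\Pi_r\sY .
\]
Expansion in the characters of $\Omega$ gives $\|\sY-\sE\|\le\eta$. We claim that, for $1\le i<j\le r$,
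\begin{equation}\label{eq:block}
\|\sE\,\Pi_{i+1}\sY\Pi_{i+2}\cdots\sY\Pi_j\,\sE\|\le\delta .
\end{equation}
To see this, fix the elements of $\Gamma$ used by the intervening factors $\sY$. The indices of the successive operators $F$ are then $y_{i+1},\dots,y_j$, each shifted by a constant. For uniform $y$, these indices are independent and uniform. Thus the operator in \eqref{eq:block} acts on constants as $(H_\Lambda T)^{j-i}$, which proves the claim.

Now write each $\sY$ in $\sG$ as $\sE+(\sY-\sE)$ and expand. The $r+1$ terms that contain at most one factor $\sE$ have norm at most $\eta^{r-1}$ each. Group the other terms according to the positions $i<j$ of their first and last $\sE$. Summing within a group restores the factors $\sY$ between these positions, so each group has norm at most $\delta=\eta^r$, by \eqref{eq:block}. Therefore
\[
\|\sG\|\le(r+1)\eta^{r-1}+r^2\eta^r\le\eta^{r-2}.
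\]

Let $u$ be the least positive integer with $\eta^u\le t$, so that $\eta^{-u}\le C/t$. By \eqref{eq:words}, the operator $\sE\sG^u\sE$ acts on constants as $H_\Lambda W_0$, where $W_0$ is an average of $D^rd^{ru}\le Ct^{-2r-1}$ products, each of $ru$ operators $U_z$. Thus $W_0$ is a design, and
\[
\|H_\Lambda W_0g\|_2\le t^{r-2}\|g\|_2,\qquad\|W_0g\|_\infty\le\|g\|_\infty .
\]
Each atom of $W_0$ maps $\K$ into $\B_R$, where $R=(1+\sqrt n)2^{ru}$. By \eqref{eq:eta}, $R\le R^n\le C/t$. Set
\[
W=\tfrac12\left(U_{(0,I/R)}+U_{(0,-I/R)}\right)W_0 .
\]
For $g\in\cG$, the PDF $\psi=Wg$ is even and vanishes outside $\K$. Moreover, $\|\psi\|_\infty\le R^n\|g\|_\infty$ and $\|H_{\Lambda R}\psi\|_2\le R^{n/2}t^{r-2}\|g\|_2$, which give the stated bounds.
\end{proof}

Convolutions with $Wg$ can now be discretized in a way that does not depend on $g$. Write $\bar p=\max\{p,2\}$.

\begin{lem}\label{lem:discrete}
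Fix $p\in[1,\infty)$ and $\kappa>0$. For every $\epsilon\in(0,1]$, there is a design $W$ with the following properties.
\begin{itemize}
\item[(i)] For all $g\in\cG$, the PDF $Wg$ is even and vanishes outside $\K$.
\item[(ii)] Let $\sigma\in(0,1]$, and let $\varphi\ge0$ be bounded, measurable and zero outside $\B_2$. Then there is a nonnegative combination $Q$ of at most $C\sigma^{-n}\epsilon^{-\bar p-\kappa}$ operators $U_\theta$, with total weight $\int\varphi\dl$, such that
\[
\sup_{g\in\cG}\|Qg-\varphi\star(Wg)_\sigma\|_p\le C\epsilon\|\varphi\|_\infty .
\]
\end{itemize}
\end{lem}

\begin{proof}
Fix $r$ so large that $2r/\bar p>3$ and $(2r+3n+1)/(2r/\bar p-3)\le\bar p+\kappa$. Define $t$ by $\epsilon=t^{2r/\bar p-3}$, take $W$ from Lemma \ref{lem:amplify}, and write $\psi=Wg$.

Let $\chi$ be smooth and supported in $\K$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $\psi'=\psi\star\chi_{t^2}$ and $\psi''=\psi-\psi'$. Both functions vanish outside $\B_2$, and
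\[
\|\nabla^r\psi'\|_\infty\le Ct^{-2r-1},\qquad\|\psi''\|_\infty\le C/t .
\]
The multiplier $1-\hat\chi(t^2\xi)$ is bounded, and it is $O(t^r)$ for $|\xi|\le C/t$. Hence $\|\psi''\|_2\le Ct^{r-3}$, and H\"older's inequality gives $\|\psi''\|_p\le Ct^{2r/\bar p-3}=C\epsilon$.

Divide $\R^n$ into cubes of side $\sigma t^3$. On each cube that meets $\B_2$, use Lemma \ref{lem:analysis}(i) to replace $\varphi\dl$ by a nonnegative measure with at most $C$ atoms and the same moments of order less than $r$. Let $\nu$ be the sum of these measures, and define $Qg=\nu\star(Wg)_\sigma$. This operator has the required total weight. Its number of terms is at most
\[
C\sigma^{-n}t^{-3n-2r-1}\le C\sigma^{-n}\epsilon^{-\bar p-\kappa}.
\]

Put $\rho=\nu-\varphi\dl$. Its total variation is at most $C\|\varphi\|_\infty$. The cubes that meet any given ball of radius $2\sigma$ contribute at most $C\sigma^n\|\varphi\|_\infty$ to this bound. On each cube, the function $y\mapsto\psi'_\sigma(x-y)$ is within $C\sigma^{-n}t^{r-1}$ of a polynomial of degree less than $r$. Therefore $|\rho\star\psi'_\sigma|\le Ct^{r-1}\|\varphi\|_\infty\le C\epsilon\|\varphi\|_\infty$, and this function is supported in a fixed ball. For the other part, H\"older's inequality gives
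\[
|\rho\star\psi''_\sigma|^p\le\left(C\sigma^n\|\varphi\|_\infty\right)^{p-1}\left(|\rho|\star|\psi''_\sigma|^p\right).
\]
Since $\|\psi''_\sigma\|_p^p=\sigma^{-n(p-1)}\|\psi''\|_p^p$, integration yields $\|\rho\star\psi''_\sigma\|_p\le C\epsilon\|\varphi\|_\infty$.
\end{proof}

The remaining two lemmas serve the lower bounds. For a design $P$ and a PDF $f$, put
\[
e(P,f)=\sup_{g\in\cG}\|Pg-f\|_{\cL_1(\K)}.
\]
By H\"older's inequality, a lower bound for $e(P,f)$ gives the same lower bound, up to a constant, in $\cL_p(\K)$ and in $\cL_p$. In the lower bounds we always merge equal atoms.

\begin{lem}\label{lem:noise}
If $P=\sum_ic_iU_{\theta_i}$ has distinct atoms, then
\[
\int_\K\Big(\sum_i(c_iU_{\theta_i}g_0)^2\Big)^{1/2}\dl\le4e(P,f).
\]
\end{lem}

\begin{proof}
Let $\zeta_N$ take independent uniform values $\pm1$ on the cubes of a grid of side $1/N$. Put $\bar\zeta_N=\int g_0\zeta_N\dl$, and note that $\mathbb E\bar\zeta_N^2\le CN^{-n}$. Both kernels $g_0(1\pm(\zeta_N-\bar\zeta_N)/2)$ belong to $\cG$. Taking their difference gives
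\[
\int_\K\Big|\sum_ic_iU_{\theta_i}g_0(x)\,\zeta_N(\theta_i^{-1}x)\Big|\dl(x)\le2e(P,f)+|\bar\zeta_N| .
\]
Distinct affine maps agree only on a null set. Thus, for almost every $x$, the signs $\zeta_N(\theta_i^{-1}x)$ are independent once $N$ is large. Take expectations, and apply Lemma \ref{lem:prob}(ii) and Fatou's lemma as $N\to\infty$.
\end{proof}

Call $\theta=(\mu,S)$ \emph{$R$-bounded} if $\|S\|\le R$ in operator norm and $|\mu|\le R+1$. We have
\begin{equation}\label{eq:escape}
\int_\K U_\theta g_0\dl\le C/R\qquad\text{if $\theta$ is not $R$-bounded.}
\end{equation}
Indeed, if $\|S\|>R$, then some one-dimensional marginal of $U_\theta g_0$ has density at most $C/R$. If $\|S\|\le R$ and $|\mu|>R+1$, then $\theta(\K)$ does not meet $\K$.

\begin{lem}\label{lem:entropy}
Let $\cF$ be $\cF_+^s$ or $\cF_0^s$. For every $m\ge2$, there is an $f\in\cF$ such that $\|Pg_0-f\|_{\cL_1(\K)}\ge c(m\log m)^{-s/n}$ for all designs $P$ of size at most $m$.
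\end{lem}

\begin{proof}
This is a standard entropy comparison. For small $h>0$, define a seminorm on finite signed measures by $\|\rho\|_{(h)}=\sup_v\int v\,\mathrm d\rho$. Here $v$ ranges over the functions that vanish outside $\K$, satisfy $|v|\le1$, and have Lipschitz constant at most $1/h$. On functions, this seminorm is dominated by the $\cL_1(\K)$ norm.

Take $f_*\in\cF$ that satisfies the defining inequalities strictly, and a closed ball in $\K$ on which $f_*>0$. Inside it, choose $N\asymp h^{-n}$ disjoint balls of radius $h$, with centres $x_l$. Let $\zeta\ne0$ be smooth and supported in $\K$, with integral zero. For a small constant $c_0$, the functions
\[
f_*+c_0h^s\sum_{l=1}^N\omega_l\,\zeta\left((\cdot-x_l)/h\right),\qquad\omega\in\{-1,1\}^N,
\]
belong to $\cF$. By Lemma \ref{lem:prob}(iii), we can select $\exp(ch^{-n})$ sign vectors, any two of which differ in at least $N/8$ places. Testing a difference against a multiple of itself shows that the selected functions are $c_1h^s$-separated in $\|\cdot\|_{(h)}$, for a constant $c_1>0$.

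Given $P$, regard $U_\theta g_0$ as the law of $\mu+SY$, where $Y$ has density $g_0$. Discard the atoms that are not $R$-bounded, where $R=Ch^{-s}$. Round the entries of the other atoms to a grid of mesh $ch^{s+1}$, and round their weights to a grid of mesh $ch^s/m$. By \eqref{eq:escape}, with suitable constants, these changes move $Pg_0$ by at most $c_1h^s/8$ in $\|\cdot\|_{(h)}$. They produce at most $(Cm/h)^{Cm}$ different measures.

If every selected function were within $c_1h^s/4$ of some $Pg_0$ in $\cL_1(\K)$, then we would have $\exp(ch^{-n})\le(Cm/h)^{Cm}$. This fails for $h=(C'm\log m)^{-1/n}$, when $C'$ is a large constant.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

Lemma \ref{lem:entropy} supplies the term $(m\log m)^{-s/n}$ in both parts of Theorem \ref{thm:main}. For the upper bounds, it suffices to obtain the rate $m^{-s/n}$ when $s<n\beta$. The other case then follows from $\|f\|_{\mathcal C^{s'}}\le C\|f\|_{\mathcal C^s}$, with $s'$ slightly smaller than $n\beta$. A single component has bounded error, so we only need to consider large $m$.

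We shall therefore construct, for every large integer $J$, a design with size at most $C4^{Jn/s}$ and error at most $C4^{-J}$. For $j\le J$, write
\[
h_j=4^{-j/s},\qquad\epsilon_j=4^{-\omega(J-j)},
\]
where $\omega>1$ will be chosen close to $1$. If $z>0$ and $\omega z<n/s$, then summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{j=0}^J4^{-j}\epsilon_j\le C4^{-J},\qquad\sum_{j=0}^Jh_j^{-n}\epsilon_j^{-z}\le C4^{Jn/s}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main} (a)}

\emph{Lower bound.} Let $f\in\cF_+^s$, let $P$ have size at most $m$, and write $e=e(P,f)$. Lemma \ref{lem:noise} and the Cauchy--Schwarz inequality give
\[
4e\ge m^{-1/2}\int_\K Pg_0\dl\ge m^{-1/2}\left(b\lambda(\K)-e\right).
\]
Hence $e\ge cm^{-1/2}$.

Next, let $w=\sum_iU_{\theta_i}g_0$, so that $\int w\dl\le m$. We have $w\le2m/\lambda(\K)$ on at least half of $\K$. Choose a subset $\X$ of this part of $\K$ with $\lambda(\X)=\lambda(\K)/(4m)$, and put $\V=\bigcup_i\theta_i^{-1}(\X)$. Then
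\[
\int_\V g_0\dl\le\int_\X w\dl\le\tfrac12 .
\]
The PDF $g$ proportional to $g_0(1-\one_\V)$ therefore belongs to $\cG$, and $Pg=0$ on $\X$. Thus $\|Pg-f\|_{\cL_p(\K)}\ge b\lambda(\X)^{1/p}\ge cm^{-1/p}$.

\medskip
\noindent\emph{Upper bound.} Let $s<n/\bar p$. Choose an integer $r>s$ and numbers $\kappa'>0$ and $\omega>1$, such that $z=\bar p+\kappa'+n/r$ satisfies $\omega z<n/s$. Let $\chi$ be as in Lemma \ref{lem:analysis}(ii), and put $w_j=f\star\chi_{h_j}$. Then
\[
\|w_j-f\|_\infty\le C4^{-j},\qquad\|\nabla^rw_j\|_\infty\le C4^{-j}h_j^{-r}.
\]
For an integer $j_0$ to be fixed below, set $f_{j_0}=w_{j_0}$, and $f_j=w_j-w_{j-1}$ for $j>j_0$.

The moments of the kernel are unknown, so we cancel them by extrapolation in the scale. Let $\tau_i=i/r$ for $1\le i<r$, and let $0<\tau_0<1/r$. Let $\alpha_0,\dots,\alpha_{r-1}$ be the Lagrange weights that recover the value at $0$ of a polynomial of degree less than $r$ from its values at the $\tau_i$. As $\tau_0\to0$, we have $\alpha_0\to1$, and $\alpha_i\to0$ for $i\ge1$. For every PDF $\psi$ supported in $\K$, Taylor's formula gives
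\begin{equation}\label{eq:extrap}
\Big\|\sum_{i=0}^{r-1}\alpha_i\,f_j\star\psi_{\tau_i\sigma}-f_j\Big\|_\infty\le C\sigma^r\|\nabla^rf_j\|_\infty .
\end{equation}

We restore nonnegativity by adding constants that sum to zero. For $j_0\le j\le J$ and $0\le i<r$, put $d_{j,i}=|\alpha_i|\,\|f_j\|_\infty$ if $(j,i)\ne(j_0,0)$. Let $d_{j_0,0}$ be minus the sum of all the other $d_{j,i}$, and define
\[
\varphi_{j,i}=(\alpha_if_j+d_{j,i})\one_{\B_2}.
\]
Fix $\tau_0$ small and then $j_0$ large, independently of $f$ and $J$, so that $|d_{j_0,0}|\le b/4$ and $\alpha_0f_{j_0}\ge b/2$ on $\B_2$. Then
\[
0\le\varphi_{j,i}\le C4^{-j},\qquad\sum_{j,i}\varphi_{j,i}=w_J\one_{\B_2}.
\]

Let $W_j$ be the design of Lemma \ref{lem:discrete} for the parameters $\kappa'$ and $\epsilon_j$, and let $\sigma_j=h_j\epsilon_j^{1/r}\le1$. Let $Q_{j,i}$ be the operator that the lemma gives for the function $\varphi_{j,i}$ and the scale $\tau_i\sigma_j$. On $\K$, the truncation to $\B_2$ has no effect on the convolution, and so
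\[
\varphi_{j,i}\star(W_jg)_{\tau_i\sigma_j}=\alpha_i\,f_j\star(W_jg)_{\tau_i\sigma_j}+d_{j,i}\qquad\text{on }\K .
\]
Put $Q=\sum_{j,i}Q_{j,i}$. By Lemma \ref{lem:discrete}, \eqref{eq:extrap} and \eqref{eq:sums}, every $g\in\cG$ satisfies
\[
\|Qg-f\|_{\cL_p(\K)}\le C\sum_{j=j_0}^J4^{-j}\epsilon_j+C\|w_J-f\|_\infty\le C4^{-J}.
\]
The number of terms of $Q$ is at most $C\sum_jh_j^{-n}\epsilon_j^{-z}\le C4^{Jn/s}$. For large $J$, its total weight is
\[
\int_{\B_2}w_J\dl\le1-b\lambda(\B_3\setminus\B_2)+C4^{-J}\le1 .
\]
We give the remaining weight to an atom $(\mu,I)$ with $|\mu|=3$, which contributes nothing on $\K$. This is the required design. \qed

\subsection{Proof of Theorem \ref{thm:main} (b)}

\emph{Lower bound.} We first show that the unknown variance of the kernel forces much of the weight onto small components. Small components overlap little, and Lemma \ref{lem:noise} then forces a large error.

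Let $f\in\cF_0^s$, let $P$ have size at most $m$, and write $e=e(P,f)$. We may assume that $e\le1/8$. Since $f$ has all of its mass in $\K$, every $g\in\cG$ satisfies
\[
\int_{\R^n\setminus\K}Pg\dl\le e,\qquad\|Pg-f\|_1\le2e .
\]
Fix $R$ so that the bound in \eqref{eq:escape} is at most $1/2$. The atoms that are not $R$-bounded then have total weight at most $2e$.

Let $g_1\in\cG$ be the uniform density on the centred ball of volume $\lambda(\K)/2$, and put $v(x)=\min\{|x|^2,(2R+1)^2\}$. The kernels $g_0$ and $g_1$ have mean zero and scalar covariance matrices, that of $g_0$ being the larger. Hence every $R$-bounded atom satisfies
\[
\int v\,U_\theta(g_0-g_1)\dl=c\operatorname{tr}(SS^\top)\ge c\|S\|^2 .
\]
Since $v$ is bounded and $\|Pg_0-Pg_1\|_1\le4e$, it follows that
\[
\sum_{i:\ \theta_i\text{ is }R\text{-bounded}}c_i\|S_i\|^2\le Ce .
\]
In particular, $e>0$. By Markov's inequality, the set $\mathcal I=\{i:\|S_i\|^2\le C'e\}$ has total weight at least $1/2$, for a suitable constant $C'$.

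Define
\[
h=\sum_{i\in\mathcal I}c_iU_{\theta_i}g_0,\qquad N=\sum_{i\in\mathcal I}\one_{\theta_i(\K)},\qquad\bar N=\int N\dl\le Cme^{n/2}.
\]
The set $\X=\{N>8B\bar N\}$ has measure at most $1/(8B)$. Since $h\le Pg_0$ and $f\le B$, we obtain
\[
\int_{\K\setminus\X}h\dl\ge\frac12-e-\Big(\frac18+e\Big)\ge\frac18 .
\]
At each point of $\K\setminus\X$, at most $8B\bar N$ terms of $h$ are nonzero. Lemma \ref{lem:noise} and the Cauchy--Schwarz inequality now give
\[
4e\ge\tfrac18(8B\bar N)^{-1/2}\ge c\left(me^{n/2}\right)^{-1/2}.
\]
Therefore $e\ge cm^{-2/(n+4)}$.

\medskip
\noindent\emph{Upper bound.} We treat all $p\in[1,\infty)$, and we assume that $s<2n/(n+2\bar p)$. In particular, $s<2$. Choose $\kappa'>0$ and $\omega>1$ such that $z=\bar p+\kappa'+n/2$ satisfies $\omega z<n/s$.

Since $f$ may vanish, we decompose it into pieces that are themselves nonnegative. Let $\chi$ be an even smooth PDF supported in $\K$, and put $w_j=f\star\chi_{h_j}\ge0$. By Lemma \ref{lem:analysis}(ii), there is a constant $a_0\ge B$ such that, with $a_j=a_04^{-j}$,
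\[
\|w_j-f\|_\infty\le a_j,\qquad\|\nabla^2w_j\|_\infty\le Ca_jh_j^{-2}.
\]
Let $\Theta$ be the convolution of $x\mapsto(x-3)_+$ with an even smooth PDF on $[-1,1]$. Then $(x-3)_+\le\Theta(x)\le(x-2)_+$, the derivatives $\Theta'$ and $\Theta''$ are bounded, and $\Theta''(x)=0$ for $x\ge4$. The functions $u_j=a_j\Theta(w_j/a_j)$ satisfy
\[
(f-4a_j)_+\le u_j\le(f-a_j)_+ .
\]
Thus $0=u_0\le u_1\le\dots\le f$ and $\|f-u_j\|_\infty\le4a_j$. Furthermore,
\[
\nabla^2u_j=\Theta'(w_j/a_j)\nabla^2w_j+a_j^{-1}\Theta''(w_j/a_j)\,\nabla w_j\nabla w_j^\top .
\]
The second term vanishes unless $w_j\le4a_j$, and in that case Lemma \ref{lem:analysis}(iii) gives $|\nabla w_j|^2\le8a_j\|\nabla^2w_j\|_\infty$. Hence the functions $\varphi_j=u_j-u_{j-1}$ vanish outside $\K$ and satisfy
\[
0\le\varphi_j\le C4^{-j},\qquad\|\nabla^2\varphi_j\|_\infty\le C4^{-j}h_j^{-2}.
\]

For $1\le j\le J$, apply Lemma \ref{lem:discrete} with $\kappa'$, $\epsilon_j$, $\varphi_j$ and $\sigma_j=h_j\epsilon_j^{1/2}$, to obtain $W_j$ and $Q_j$. As $W_jg$ is even and supported in $\K$, Taylor's formula gives
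\[
\|\varphi_j\star(W_jg)_{\sigma_j}-\varphi_j\|_p\le C\sigma_j^2\|\nabla^2\varphi_j\|_\infty\le C4^{-j}\epsilon_j .
\]
By \eqref{eq:sums}, the operator $Q=\sum_jQ_j$ has at most $C4^{Jn/s}$ terms, and $\|Qg-f\|_p\le C4^{-J}$ for all $g\in\cG$. Its total weight $\int u_J\dl$ lies between $1-C4^{-J}$ and $1$. We give the remaining weight to the atom $(0,I)$, which adds at most $C4^{-J}$ to the error. \qed

\subsection{Proof of Theorem \ref{thm:all}}

For $k\ge1$, take $T_k$ and $\Lambda_k$ from Lemma \ref{lem:gap} with $\delta=2^{-k}$. Finitely supported probability measures are weakly dense, and weak convergence implies locally uniform convergence of Fourier transforms. We can therefore choose a finitely supported probability measure $\nu_k$ with $|\hat\nu_k-\hat f|\le2^{-k}$ on $\B_{k\Lambda_k}$. Define the design
\[
P^{(k)}g=\nu_k\star(T_kg)_{1/k}.
\]

Consider the linear operator $g\mapsto P^{(k)}g-f\star(T_kg)_{1/k}$. Its norm is at most $2$ on $\cL_1$ and at most $2k^n$ on $\cL_\infty$. Splitting the frequencies at $k\Lambda_k$ shows that its norm on $\cL_2$ is at most $3k^{n/2}2^{-k}$. By the Riesz--Thorin theorem, its norm on $\cL_p$ tends to zero for every $p\in(1,\infty)$.

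If $g$ is a PDF, then $(T_kg)_{1/k}$ is the density of a random vector of length at most $(\sqrt n+2|Y|)/k$, where $Y$ has density $g$. These PDFs form an approximate identity, so $f\star(T_kg)_{1/k}\to f$ in $\cL_p$ whenever $1\le p<\infty$ and $f\in\cL_p$. This proves convergence for $p>1$.

For $p=1$ and bounded $g$, the two preceding paragraphs give $P^{(k)}g\to f$ in measure. Scheff\'e's lemma then gives convergence in $\cL_1$. This extends to every PDF $g$, because designs are contractions of $\cL_1$ and bounded PDFs are dense among all PDFs. Finally, we start with the identity design and repeat terms of the sequence, so that the $m$th design has size at most $m$. \qed

\subsection{Proof of Theorem \ref{thm:groups}}

Every scale matrix constructed above is a nonzero multiple of a product of matrices $A_i^\top/q$ from Lemma \ref{lem:integer}. When $n\ge3$, these can be taken to be orthogonal. The lower bounds hold for all designs, so (a) follows.

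For (b), we construct almost invariant sets from amenability, an idea that is classical in ergodic theory \citep{dJR}. Fix $0<\eta<1-1/M$ and $\delta>0$. The atoms $\theta_i$ lie in a solvable group of affine maps. By Lemma \ref{lem:groups}(ii), there is a finite nonempty set $\Phi$ of affine bijections such that $\Phi'=\bigcup_i\Phi\theta_i^{-1}$ has at most $(1+\delta)|\Phi|$ elements.

Colour the cubes of a grid of side $1/N$ black, independently, with probability $\eta^{1/|\Phi|}$. Define
\[
\V_N=\{y:\gamma y\text{ is black for all }\gamma\in\Phi\},\qquad\X_N=\{x:\theta_i^{-1}x\in\V_N\text{ for all }i\}.
\]
The event $x\in\X_N$ requires at most $|\Phi'|$ cubes to be black, so its probability is at least $\eta^{1+\delta}$. For almost every pair $(y,y')$, the $2|\Phi|$ points $\gamma y$ and $\gamma y'$, $\gamma\in\Phi$, lie in different cubes once $N$ is large. By dominated convergence, the first two moments of $\int_{\V_N}g_0\dl$ tend to $\eta$ and $\eta^2$.

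With probability tending to one, the PDF $g$ proportional to $g_0(1-\one_{\V_N})$ therefore belongs to $\cG$. For this kernel, $Pg=0$ on $\X_N$. Taking expectations gives
\[
e(P,f)\ge\mathbb E\int_{\K\cap\X_N}f\dl-o(1)\ge\eta^{1+\delta}\int_\K f\dl-o(1).
\]
Let $N\to\infty$, then $\delta\to0$ and $\eta\to1-1/M$. \qed

\appendix
\section{Technical results}\label{sec:app}

The following standard facts were used above.

\begin{lem}\label{lem:analysis}
\begin{itemize}
\item[(i)] For every finite nonnegative measure on a closed cube in $\R^n$, there is a nonnegative measure on that cube with at most $\binom{n+r-1}{n}$ atoms and the same moments of order less than $r$.
\item[(ii)] Let $\chi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. For an integer $r>s$ and $h\in(0,1]$,
\[
\|f\star\chi_h-f\|_\infty\le Ch^s\|f\|_{\mathcal C^s},\qquad\|\nabla^r(f\star\chi_h)\|_\infty\le Ch^{s-r}\|f\|_{\mathcal C^s}.
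\]
\item[(iii)] If $w\ge0$ is twice continuously differentiable on $\R^n$ and its Hessian is bounded in operator norm, then $|\nabla w|^2\le2w\|\nabla^2w\|_\infty$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:prob}
\begin{itemize}
\item[(i)] Let $\Omega$ be a finite abelian group and let $\eta\in(0,1)$. There is a nonempty multiset of at most $5\eta^{-2}\log(4|\Omega|)$ elements of $\Omega$, over which every nontrivial character has an average of modulus at most $\eta$.
\item[(ii)] For independent uniform signs $\zeta_i$ and real numbers $a_i$, we have $\mathbb E|\sum_ia_i\zeta_i|\ge\frac12(\sum_ia_i^2)^{1/2}$.
\item[(iii)] For $N\ge8$, there are at least $2^{N/8}$ vectors in $\{-1,1\}^N$, any two of which differ in at least $N/8$ places.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:groups}
\begin{itemize}
\item[(i)] For every $L\ge2$, there are $L$ elements of $\mathrm{SO}_3(\Q)$ that freely generate a free group and whose entries have a common denominator at most $L^C$, where $C$ is an absolute constant.
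\item[(ii)] For every finite subset $\Sigma$ of a solvable group and every $\delta>0$, the group has a finite nonempty subset $\Phi$ with $|\Phi\Sigma|\le(1+\delta)|\Phi|$.
\end{itemize}
\end{lem}

\subsection*{Sources for results}

Lemma \ref{lem:analysis}(i) is Tchakaloff's theorem; see \citet{BaT}. Part (ii) follows by subtracting the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$. Part (iii) is Glaeser's inequality, obtained by minimizing the nonnegative quadratic $w(x)+\nabla w(x)\cdot y+\frac12\|\nabla^2w\|_\infty|y|^2$ over $y$.

Lemma \ref{lem:prob}(i) is the abelian case of the theorem of \citet{AR}. By Hoeffding's inequality, $d$ independent uniform elements fail with probability at most $4|\Omega|e^{-d\eta^2/4}$, which gives the stated constant. Part (ii) is Khintchine's inequality, and part (iii) is the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsy}.

For Lemma \ref{lem:groups}(i), the rotations through $\arccos(3/5)$ about two coordinate axes freely generate a free group \citep{Swi}. Hence $\mathrm{SO}_3(\Q)$ contains a free group on three generators $x,y,z$. The conjugates of $z$ by distinct elements of $\langle x,y\rangle$ freely generate a free group. We can choose $L$ such conjugates of word length $O(\log L)$, which bounds the denominators. Part (ii) is F{\o}lner's condition, which holds because solvable groups are amenable; see \citet{TW}.

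\end{document}
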